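# Thompson Sampling without Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Sampling (TS) exploits structure shared between arms by drawing their mean rewards jointly from the posterior. We show that the joint draw is not needed. In our algorithm, Moment Thompson Sampling, each of the $K$ arms draws an independent scalar score, built from the first $O(\log K)$ posterior moments of its own mean reward. For every prior, and every model on which probability matching has information ratio $\Gamma$, its Bayesian regret over $T$ rounds is $O(\sqrt{\Gamma T\log K})$. Up to an absolute constant, this is the worst-case form of the Russo–Van Roy bound for TS. With only $q$ moments, the best possible regret grows by a power of $K$ whose exponent lies between $1/(q+2)$ and $1/(q-1)$. Neither Bayes-UCB nor independent sampling from the exact marginals has our guarantee.

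## 1 Introduction

In a structured bandit problem, pulling one arm gives information about many others. A good algorithm should therefore pay for the dimension of the problem and only logarithmically for the number of arms. Russo and Van Roy (2016) proved that Thompson Sampling does this under every prior. Its Bayesian regret is at most $\sqrt{\Gamma T\log K}$, where the information ratio $\Gamma$ is $O(d)$ for $d$-dimensional linear rewards and $O(1)$ under full information.

Their proof needs each arm to be pulled with its posterior probability of being optimal, and this probability depends on the joint law of all mean rewards. Wen et al. (2021) and Osband et al. (2023) argue that agents should accordingly be built and evaluated for joint prediction. The guarantees of Wen et al. (2021) and Valdettaro et al. (2026) use predictions that are joint across all arms. Can an agent that reports its uncertainty *one arm at a time* explore as well as TS?

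Existing results answer this only in special cases. For Gaussian priors and noise, per-arm means and variances suffice (Srinivas et al., 2010; Menet et al., 2025). For sub-Gaussian priors, the per-arm rule of O'Donoghue and Lattimore (2021) has regret $\tilde O(\sqrt{KT})$, a bound that does not benefit from structure. Analyses through confidence sets or through information about the whole parameter give $\tilde O(d\sqrt T)$ for linear rewards (Russo and Van Roy, 2014; Neu et al., 2022), in place of $\sqrt{dT\log K}$. To our knowledge, the general question has remained open.

We answer it in the affirmative. The starting point is Neural Thompson Sampling (Zhang et al., 2021), which never samples a parameter. It draws one scalar per arm, independently and at the scale of that arm's own uncertainty, and pulls the largest. We make three contributions.

First, we extend this rule to arbitrary posteriors. The resulting algorithm, *Moment Thompson Sampling (MomentTS)*, replaces the standard deviation by a $q$-th moment and the Gaussian noise by Pareto noise. Its decision rule does not use the features, the feedback structure, $\Gamma$ or $T$.

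Second, we prove that $q=O(\log K)$ gives regret $O(\sqrt{\Gamma T\log K})$ for every prior, with fixed arms or i.i.d. contexts. In particular, the regret is $O(\sqrt{dT\log K})$ for linear rewards.

Third, we prove two lower bounds. The guarantee fails if the noise is shared between arms, and it fails for every policy that sees $o(\log K/\log\log K)$ moments.

**Notation:** Let $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. We write $\rho(f)=\int f\,d\rho$ and $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. The squared Hellinger distance is $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is jointly convex and satisfies $\mathrm{TV}^2\le H^2\le \mathrm{KL}$. The symbols $C$ and $C_1$ denote absolute constants, which we have not optimized.

## 2 Problem Setting and Proposed Algorithm

Let $\mathcal X$ be a finite set of context vectors; its size does not appear in our bounds. A parameter $\theta\in\Theta$ is drawn from an arbitrary prior. Pulling an arm with context $x$ produces an observation with law $P_x(\cdot\mid\theta)$. The observation contains a reward in $[0,1]$ with mean $h_x(\theta)$, and it may contain side information. The parameter and observation spaces are standard Borel. For a distribution $\rho$ on $\Theta$, write $\rho P_x=\int P_x(\cdot\mid\theta)\rho(d\theta)$.

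In round $t$, a menu $\mathbf x_t=(x_{t,1},\dots,x_{t,K})$ with $K\ge2$ is drawn from a distribution $\mathcal D$ on $\mathcal X^K$, independently of $\theta$ and the past. A fixed set of arms corresponds to a point mass $\mathcal D$. The agent pulls an arm $a_t$, and its Bayesian regret is

$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{k\in[K]}h_{x_{t,k}}(\theta)-h_{x_{t,a_t}}(\theta)\Big).$$

Let $\mathcal F_t$ be the history of the first $t-1$ rounds, and let $\rho_t$ be the posterior given $\mathcal F_t$. For an even integer $q$, define

$$\mu_{t,x}=\rho_t(h_x),\qquad \sigma_{t,x}(c)=\big[\rho_t\big((h_x-c)^q\big)\big]^{1/q},\qquad Q_{t,x}(w)=\min_{c\in\mathbb R}\{c+w\,\sigma_{t,x}(c)\}.$$

Since $\sigma_{t,x}(c)\ge|\mu_{t,x}-c|$, the minimum is attained for every $w>1$.

> **Algorithm 1: Moment Thompson Sampling (MomentTS)**
>
> **Input:** even order $q$, tail index $\alpha$.
>
> For $t=1,2,\dots$:
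> 1. For each $k\in[K]$, draw $W_{t,k}$ independently, with $\Pr(W_{t,k}\ge w)=(2/w)^\alpha$ for $w\ge2$.
> 2. Set $\tilde r_{t,k}=Q_{t,x_{t,k}}(W_{t,k})$.
> 3. Pull $a_t\in\arg\max_k\tilde r_{t,k}$ and update the posterior.

We comment on three aspects of the algorithm.

First, for $q=2$ the score equals the posterior mean plus $\sqrt{W_{t,k}^2-1}$ posterior standard deviations. This is the rule of Zhang et al. (2021) with a different noise law. Larger $q$ lets the score detect rare but large values of the mean reward.

Second, the score depends only on $\rho_t(h_x),\dots,\rho_t(h_x^q)$, through a one-dimensional convex minimization. For Bernoulli rewards, $\rho_t(h_x^j)$ is the predicted probability that $j$ further pulls of $x$ all succeed.

Third, correlations are dropped from the *decision*, while inference still uses the full model. We assume exact moments, just as the analysis of TS assumes exact samples, and we make no claim about the cost of computing them.

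## 3 Regret Analysis

We measure the difficulty of a model by how much probability matching learns relative to what it loses.

**Definition 3.1.** The model has *information ratio* $(\Gamma,\epsilon)$, with $\Gamma\ge1$ and $\epsilon\ge0$, if the following holds. For every finite family of contexts $x_i$, distributions $\rho^i$ on $\Theta$, and probability weights $\pi_i$, with $\bar\rho=\sum_i\pi_i\rho^i$,

$$\Big|\sum_i\pi_i\big(\rho^i(h_{x_i})-\bar\rho(h_{x_i})\big)\Big|\le\sqrt{\Gamma\sum_{i,j}\pi_i\pi_jH^2(\rho^iP_{x_j},\bar\rho P_{x_j})}+\epsilon.\tag{1}$$

**Remark 3.2.** For fixed arms, let $\pi$ be the law of the optimal arm, and let $\rho^i$ be the posterior given that arm $i$ is optimal. The left side of (1) is then the one-round regret of TS, and the double sum is at most its information gain about the optimal arm. The argument of Russo and Van Roy (2016) gives $R_T\le\sqrt{\Gamma T\log K}+\epsilon T$ for TS. Our definition asks for more than theirs in two ways: the target arm need not be optimal, and $H^2$ replaces KL. Their proofs for unstructured, linear and full-information problems already give this stronger form.

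Our main result shows that MomentTS satisfies the same bound.

**Theorem 3.3.** Let $q\ge4$ be even, let $\max\{3,q/2\}\le\alpha<q$, and set $\beta=q\alpha/(q-\alpha)$. If the model has information ratio $(\Gamma,\epsilon)$, then for every prior, every $\mathcal D$ and every $T$, Algorithm 1 satisfies

$$R_T\le CK^{1/\alpha}\big(\sqrt{\beta\Gamma T}+\epsilon T\big).$$

In particular:

* With $\alpha=\lceil\log K\rceil+2$ and $q=2\alpha$, we have $R_T=O\big(\sqrt{\Gamma T\log K}+\epsilon T\big)$.
* With $\alpha=q-1$, we have $R_T=O\big(K^{1/(q-1)}(q\sqrt{\Gamma T}+\epsilon T)\big)$.

The first choice of parameters depends only on $K$. One algorithm therefore covers all the following models, whose information ratios are bounded in Appendix D.

**Corollary 3.4.** With the first choice of parameters, the following hold for every prior.

(a) If $h_x(\theta)=\langle\varphi(x),\theta\rangle$ in $\mathbb R^d$, then $R_T=O(\sqrt{dT\log K})$.

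(b) If $h_x(\theta)=\langle\varphi(x),\theta\rangle$ in a separable Hilbert space and $\|\theta\|\le B$, then $R_T=O\big(\sqrt{(1+\tilde d)T\log K}\big)$. Here

$$\tilde d=\max_\pi\operatorname{tr}\Big[\Sigma_\pi\big(\Sigma_\pi+(B^2T)^{-1}I\big)^{-1}\Big],\qquad\Sigma_\pi=\sum_x\pi(x)\,\varphi(x)\otimes\varphi(x),$$

and $\pi$ ranges over distributions on $\mathcal X$. This includes the neural tangent kernel.

(c) If pulling $x$ also reveals a reward sample for each neighbor of $x$ in an undirected graph with independence number $n$, then $R_T=O(\sqrt{nT\log K})$.

**Remark 3.5.** For $K$ polynomial in $d$, part (a) improves the $\tilde O(d\sqrt T)$ bounds from Section 1 by a factor of $\sqrt d$, up to logarithms. It is a Bayesian statement, and it does not address the frequentist regret of Neural Thompson Sampling.

**Remark 3.6.** For fixed arms, our proof applies (1) only with all $\pi_i\ge1/(2K)$. Whenever $dP/dP'\le M$, one has $\mathrm{KL}(P\|P')\le(2+\log M)H^2(P,P')$ (see Foster et al., 2021, Appendix A). So if (1) is known only with KL, that is, with mutual information, Theorem 3.3 holds with $\Gamma(2+\log 2K)$ in place of $\Gamma$.

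## 4 Proof of the Main Theorem

The usual proof tracks the entropy of the optimal arm, which the marginals do not determine. We track an upper bound on the optimal reward instead. It is a supermartingale, and its expected decrease is at least proportional to the cube of the one-round regret. The lemmas below are proved in Appendix A.

Let $W$ have the noise law of Algorithm 1, and write $F_{t,x}(u)=\Pr(Q_{t,x}(W)\ge u\mid\mathcal F_t)$. Call $x$ *known* if $h_x$ is $\rho_t$-almost surely constant. We begin with the shape of a single score.

**Lemma 4.1.** Fix $t$ and $x$, and omit these subscripts.

(a) If $x$ is known, then $Q\equiv\mu$. Otherwise $Q$ is continuous, strictly increasing and unbounded on $[2,\infty)$, and $Q(2)>\mu$.

(b) With $G(u)=\inf_{c<u}\sigma(c)/(u-c)$, we have $F(u)=\min\{1,(2G(u))^\alpha\}\ge\rho_t(h_x\ge u)$.

(c) If $\mu<u_1\le u_2$ and $\kappa=(u_2-\mu)/(u_1-\mu)$, then

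$$\min\{1,\kappa^{\alpha/2}F(u_2)\}\le F(u_1)\le\kappa^{3\alpha/2}F(u_2).$$

For a menu $\mathbf x=(x_1,\dots,x_K)$, define the potential

$$\Phi_t(\mathbf x)=\min_{v\in\mathbb R}\Big\{v+2\sum_{k=1}^K\int_v^\infty F_{t,x_k}(u)\,du\Big\}.\tag{2}$$

Let $\tilde r_1,\dots,\tilde r_K$ be the scores on this menu, given $\mathcal F_t$. The objective in (2) is convex, and it is minimized at

$$v_t(\mathbf x)=\min\Big\{v:\sum_k\Pr(\tilde r_k>v)\le\tfrac12\Big\}.$$

We also set

$$p_k=\Pr\big(\tilde r_k>v_t(\mathbf x)\big),\qquad\ell_k=v_t(\mathbf x)-\mu_{t,x_k},\qquad\omega_t(\mathbf x)=\sum_kp_k\ell_k.$$

By Lemma 4.1(a), $\ell_k\ge0$. If $\ell_k=0$, then $x_k$ is known and $p_k=0$. If $\ell_k>0$, then $p_k=F_{t,x_k}(v_t(\mathbf x))$.

The next lemma says that $\Phi_t$ is optimistic and that $\omega_t$ controls the regret.

**Lemma 4.2.** Conditionally on $\mathcal F_t$ and $\mathbf x_t=\mathbf x$, we have $\Pr(a_t=k)\ge p_k/2$ for all $k$, and

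$$\rho_t\big(\max_kh_{x_k}\big)\le\Phi_t(\mathbf x)\le\mathbb E\,\mu_{t,x_{a_t}}+33\,\omega_t(\mathbf x).$$

The central step attaches an alternative belief $\rho'$ to each point in the tail of a score. This belief disagrees with the posterior about the arm's mean. Any pull that helps to distinguish $\rho'$ from the posterior shrinks the tail in expectation, even if a different arm is pulled.

**Lemma 4.3.** For all $t,x,u$, we have $\mathbb E[F_{t+1,x}(u)\mid\mathcal F_t]\le F_{t,x}(u)$. If $0<F_{t,x}(u)<1$, there is a distribution $\rho'$ on $\Theta$ such that

$$|\rho'(h_x)-\mu_{t,x}|\ge\tfrac14(u-\mu_{t,x})F_{t,x}(u)^{1/\alpha},\tag{3}$$

and, for every context $x'$ that may be pulled,

$$\mathbb E\big[F_{t+1,x}(u)\mid\mathcal F_t,\,x_{t,a_t}=x'\big]\le F_{t,x}(u)\Big(1-\frac{1-\alpha/q}{258}H^2(\rho'P_{x'},\rho_tP_{x'})\Big).\tag{4}$$

These beliefs need not average to the posterior, so we need (1) with an arbitrary reference.

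**Lemma 4.4.** For every family as in Definition 3.1 and every distribution $\rho$ on $\Theta$,

$$\Big|\sum_i\pi_i\big(\rho^i(h_{x_i})-\rho(h_{x_i})\big)\Big|\le3\sqrt{\Gamma\sum_{i,j}\pi_i\pi_jH^2(\rho^iP_{x_j},\rho P_{x_j})}+\epsilon.$$

Let $\bar\Phi_t$ and $\bar\omega_t$ be the averages of $\Phi_t(\mathbf x)$ and $\omega_t(\mathbf x)$ over $\mathbf x\sim\mathcal D$. The preceding lemmas combine to give the decrease of the potential.

**Lemma 4.5.** Set $\epsilon'=54K^{1/\alpha}\epsilon$ and $\Lambda=C_1\beta\Gamma K^{2/\alpha}$. Then

$$\bar\Phi_t-\mathbb E[\bar\Phi_{t+1}\mid\mathcal F_t]\ge(\bar\omega_t-\epsilon')_+^3/\Lambda.$$

*Proof of Theorem 3.3.* Taking $c=0$ in Lemma 4.1(b) gives $F_{t,x}(u)\le(2/u)^\alpha$ for $u>0$, so the potentials are bounded. Let $h^*=\mathbb E\max_kh_{x_{t,k}}(\theta)$, which does not depend on $t$. Define

$$g_t=\mathbb E\bar\Phi_t-h^*,\qquad \mathrm{reg}_t=h^*-\mathbb E\mu_{t,x_{t,a_t}},\qquad e_t=(\mathbb E\bar\omega_t-\epsilon')_+.$$

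Then $\mathrm{reg}_t\ge0$ and $R_T=\sum_{t\le T}\mathrm{reg}_t$. Lemma 4.2 gives

$$g_t\ge0,\qquad g_t+\mathrm{reg}_t\le33(e_t+\epsilon').\tag{5}$$

Lemma 4.5 and Jensen's inequality give $g_t-g_{t+1}\ge e_t^3/\Lambda$. Write $E=\sum_{t\le T}e_t$. Summing by parts and using (5),

$$\sum_{t=1}^Tte_t^3\le\Lambda\sum_{t=1}^Tt(g_t-g_{t+1})\le\Lambda\sum_{t=1}^Tg_t\le33\Lambda(E+\epsilon'T).$$

By Hölder's inequality,

$$E^3\le\Big(\sum_{t=1}^Tte_t^3\Big)\Big(\sum_{t=1}^Tt^{-1/2}\Big)^2\le132\,\Lambda T(E+\epsilon'T).$$

Hence either $E\le\epsilon'T$ or $E^2\le264\Lambda T$. Applying (5) once more,

$$R_T\le33(E+\epsilon'T)\le33\sqrt{264\Lambda T}+66\epsilon'T.$$

This is the general bound. The first parameter choice has $K^{1/\alpha}\le e$ and $\beta=2\alpha$. The second has $\beta=q(q-1)$. ∎

## 5 Lower Bounds

Both results of this section use a fixed set of arms. They are proved in Appendix C.

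### 5.1 Other per-arm rules

An *index rule* pulls an arm maximizing $U_t(\text{posterior law of }h_x)$. The functional $U_t$ may be random, but it is common to all arms, and it strictly increases when its argument is translated to the right. Examples are Bayes-UCB (Kaufmann et al., 2012), the Bayesian form of randomized UCB (Vaswani et al., 2020), and Algorithm 1 with one shared draw of $W$.

**Proposition 5.1.** For every $T\ge2$, there is a problem with $K=O(T^2\log T)$ arms, $\Gamma=\log(1+T)$ and $\epsilon=\sqrt{\Gamma/T}$ on which every index rule has $R_T\ge T/11$. The same holds for the rule that samples each mean reward independently from its exact marginal posterior and pulls the largest.

On this problem, Theorem 3.3 gives $R_T=O(\sqrt T\log T)$ for MomentTS.

### 5.2 The number of moments

A *$q$-moment policy* may use $K$, $T$, its own randomness, and all past actions and observations. Its only other input consists of the moments of total degree at most $q$ of $(h_x)_{x\in\mathcal X}$ under $\rho_1,\dots,\rho_t$. Mixed moments between arms are allowed.

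**Theorem 5.2.** Let $q\ge2$ be even and $K\ge8T(119T)^{q/2}$. Every $q$-moment policy has $R_T\ge T/11$ on some $K$-armed problem with information ratio $(6,0)$.

For $K=8T(119T)^{q/2}$, this gives $R_T\ge K^{1/(q+2)}\sqrt T/121$. Thus, for even $q\ge4$, the best exponent $a$ in a bound of the form $O_q(K^a\sqrt{\Gamma T})$ satisfies

$$\frac1{q+2}\le a\le\frac1{q-1}.$$

Moreover, a regret bound of $\mathrm{polylog}(K)\sqrt{\Gamma T}$ requires $q=\Omega(\log K/\log\log K)$.

## 6 Related Work

Independent sampling of scalar rewards in a model with shared parameters is taken from Zhang et al. (2021). The proof of Lemma 4.2 adapts the division into saturated and unsaturated arms that they use, which is due to Agrawal and Goyal (2013). Heavy-tailed perturbations were studied for adversarial bandits by Abernethy et al. (2015). Cohen et al. (2016) showed that choosing randomly among uncertain arms can exploit an unknown feedback graph.

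The closest Bayesian method is that of O'Donoghue and Lattimore (2021), who bound the optimal reward through per-arm cumulant generating functions. Our score is a two-sided version of the higher-moment risk measures of Krokhmal (2007) and Pinelis (2014), evaluated at a random level. The potential (2) is a variant of the bound of Lai and Robbins (1976) on the maximum of dependent variables.

Information ratios for targets other than the optimal arm appear in Dong and Van Roy (2018). Definition 3.1 is also close to the decoupling coefficient of T. Zhang (2022). That paper and Foster et al. (2021) use tempered likelihoods and Hellinger distances in ways that motivated Lemma 4.3. Lattimore and György (2021) obtain information-ratio bounds without a prior, by solving an optimization problem over the whole model.

Wen et al. (2021) show that one-step outcome predictions, which correspond to $q=1$, can be insufficient. Our results agree with theirs and locate what is missing: higher moments of each arm suffice, without any dependence between arms.

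## 7 Conclusions

Independent per-arm scores built from $O(\log K)$ posterior moments attain the $O(\sqrt{\Gamma T\log K})$ regret of Thompson Sampling under every prior. This number of moments is optimal up to a factor of $\log\log K$.

Several questions remain. Our proof uses i.i.d. contexts and does not cover adversarial ones. We also do not know how accurately the moments must be computed. Finally, the lower bounds use side observations, and it is open whether Bayes-UCB attains $\tilde O(\sqrt{dT\log K})$ for every prior on a linear bandit.

## A Proof of Lemmas in Section 4

### A.1 Proof of Lemma 4.1

(a) Let $c$ attain $Q(w)$ and put $s=\sigma(c)$. Since $|c-\mu|\le s$,

$$(w-1)s\le Q(w)-\mu\le(w+1)s.\tag{6}$$

If $x$ is known, then $c=\mu$ gives $Q(w)=\mu$. Otherwise $\min_c\sigma(c)>0$. The function $Q$ is a minimum of affine functions whose slopes are at least this number. It is therefore concave, continuous, strictly increasing and unbounded on $(1,\infty)$. By (6), $Q(2)>\mu$.

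(b) We have $Q(w)<u$ exactly when $w\sigma(c)<u-c$ for some $c<u$, that is, when $wG(u)<1$. Hence $F(u)=\Pr(WG(u)\ge1)$, which is the stated formula. By Markov's inequality and $\alpha<q$,

$$\rho_t(h_x\ge u)\le\min\{1,G(u)^q\}\le F(u).$$

(c) If $x$ is known, all three terms vanish. Otherwise, $Q'(w)=s$ wherever $Q$ is differentiable, so (6) gives

$$\frac23\le\frac{wQ'(w)}{Q(w)-\mu}\le2\qquad\text{for almost every }w\ge2.$$

Suppose $u_1\ge Q(2)$, and write $u_i=Q(w_i)$. Integration gives $(w_2/w_1)^{2/3}\le\kappa\le(w_2/w_1)^2$. Since $F(u_1)/F(u_2)=(w_2/w_1)^\alpha$, both bounds follow.

If $u_1<Q(2)$, then $F(u_1)=1$ and the lower bound is immediate. The upper bound is also immediate when $u_2\le Q(2)$. Otherwise it follows from the previous case applied to the pair $(Q(2),u_2)$. ∎

### A.2 Proof of Lemma 4.2

We omit $t$ and $\mathbf x$, and we index arms by $k$. Arm $k$ is pulled whenever its score is the only one above $v$. By independence, this has probability at least $p_k(1-\sum_{j\ne k}p_j)\ge p_k/2$.

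Next, $\max_kh_{x_k}\le v+\sum_k(h_{x_k}-v)_+$. Taking expectations and using Lemma 4.1(b) gives the lower bound on $\Phi$.

For the upper bound, write $\Phi-\mathbb E\mu_{a_t}=(\Phi-v)+\mathbb E\ell_{a_t}$. If $\ell_k>0$, then $F_k(v)=p_k<1$, and Lemma 4.1(c) gives

$$F_k(u)\le p_k\Big(\frac{\ell_k}{u-\mu_k}\Big)^{\alpha/2}\qquad\text{for }u\ge v.$$

Arms with $\ell_k=0$ contribute nothing to the integral in (2). Since $\alpha\ge3$,

$$\Phi-v\le2\sum_k\frac{p_k\ell_k}{\alpha/2-1}\le4\omega.$$

It remains to prove $\mathbb E\ell_{a_t}\le29\omega$.

*Case 1: $\sum_kp_k<1/2$.* By minimality of $v$, we have $\sum_k\Pr(\tilde r_k\ge v)\ge1/2$. Some score therefore has an atom at $v$, and by Lemma 4.1(a) it equals $v$ surely. An arm with $\ell_k>0$ is then pulled with probability at most $F_k(v)=p_k$. Thus $\mathbb E\ell_{a_t}\le\omega$.

*Case 2: $\sum_kp_k=1/2$.* Now $\omega>0$. Let $N=\{k:0<\ell_k\le4\omega\}$. Markov's inequality gives $\sum_{k\in N}p_k\ge1/4$. Put

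$$M=\max_{k\in N}\tilde r_k,\qquad Z=\frac{(v-M)_+}{4\omega}.$$

Every score is at least its arm's mean, so $Z\in[0,1]$.

Fix $z\in[0,1)$ and $k\in N$, and let $u=v-4\omega z$. If $u\le\mu_k$, then $F_k(u)=1$. Otherwise $\ell_k/(u-\mu_k)\ge1/(1-z)\ge e^z$. In both cases Lemma 4.1(c) yields $F_k(u)\ge\min\{1,p_ke^{\alpha z/2}\}$. Therefore

$$\Pr(Z>z)=\prod_{k\in N}(1-F_k(u))\le\exp\big(-e^{\alpha z/2}/4\big),$$

and so

$$\mathbb Ee^{\alpha Z/2}\le1+\int_1^\infty e^{-y/4}dy\le5.$$

Call $k$ *saturated* if $\ell_k>24\omega$. A saturated arm can be pulled only if $\tilde r_k\ge M\ge v-4\omega Z$, and its score is independent of $Z$. Also

$$\frac{\ell_k}{\ell_k-4\omega Z}\le\frac1{1-Z/6}\le e^{Z/3}.$$

By Lemma 4.1(c),

$$\Pr(a_t=k)\le\mathbb EF_k(v-4\omega Z)\le p_k\,\mathbb Ee^{\alpha Z/2}\le5p_k.$$

Hence $\mathbb E\ell_{a_t}\le24\omega+5\sum_kp_k\ell_k=29\omega$. ∎

### A.3 Proof of Lemma 4.3

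The following inequality measures the gain from re-optimizing the center $c$. It is proved in Appendix B.

**Lemma A.1.** Let $\xi$ be a bounded random variable, let $w\ge2$, and let $q\ge4$ be even. Set

$$L=\mathbb E\xi^q,\qquad b=\mathbb E\xi^{q-1}-\frac1w,\qquad V=\min_{|\delta|\le1}\mathbb E\big(\xi+\delta(\xi/w-1)\big)^q.$$

Then $V\le L$ and $|b|\le1+L$. Moreover, for either sign in $f=(1+L\pm b)/2$,

$$(\sqrt f-1)^2\le516\Big(\frac{1+L}2-\sqrt V\Big).$$

*Proof of Lemma 4.3.* If $F_{t,x}(u)=1$, the first claim is trivial. If $F_{t,x}(u)=0$, then $x$ is known, and its marginal almost surely does not change.

In the remaining case, $u=Q_{t,x}(w)$ for some $w>2$, and $F_{t,x}(u)=(2/w)^\alpha$. Let $c$ attain $Q_{t,x}(w)$, and put $s=\sigma_{t,x}(c)>0$ and $\xi=(h_x-c)/s$. Then $u=c+ws$. The definition of $s$ and the first-order condition for $c$ give

$$\rho_t(\xi^q)=1,\qquad\rho_t(\xi^{q-1})=1/w.$$

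Define

$$d\rho^\pm=\tfrac12\big(1+\xi^q\pm(\xi^{q-1}-1/w)\big)\,d\rho_t.$$

These measures have total mass one. They are nonnegative because Young's inequality gives $|\xi|^{q-1}\le\xi^q+1/q$, and $1/q+1/w\le1$. Their means differ by

$$\rho^+(h_x)-\rho^-(h_x)=s\,\rho_t(\xi^q-\xi/w)=s-\frac{\mu_{t,x}-c}w=\frac{u-\mu_{t,x}}w.$$

Let $\rho'$ be whichever of the two has its mean farther from $\mu_{t,x}$. Since $1/w=F_{t,x}(u)^{1/\alpha}/2$, this proves (3).

Now condition on $\mathcal F_t$ and on pulling $x'$, so that the observation has law $\rho_tP_{x'}$. Apply Lemma A.1 to $\xi$ under the new posterior $\rho_{t+1}$. The quantities $L$, $b$ and $V$ are then functions of the observation, and $\mathbb EL=1$. By Bayes' rule, the density of $\rho^\pm P_{x'}$ with respect to $\rho_tP_{x'}$ is $(1+L\pm b)/2$. Taking expectations in Lemma A.1,

$$H^2(\rho'P_{x'},\rho_tP_{x'})\le516\,(1-\mathbb E\sqrt V).\tag{7}$$

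For $|\delta|\le1$, the center $c_\delta=u-ws/(1+\delta/w)$ is less than $u$ and satisfies

$$w\,\frac{h_x-c_\delta}{u-c_\delta}=\xi+\delta(\xi/w-1).$$

Using these centers in Lemma 4.1(b) at time $t+1$ gives

$$F_{t+1,x}(u)\le(2V^{1/q}/w)^\alpha=F_{t,x}(u)V^{a},\qquad a=\alpha/q\in[1/2,1).$$

By the weighted AM–GM inequality and $V\le L$,

$$\mathbb EV^a\le(2a-1)\,\mathbb EV+(2-2a)\,\mathbb E\sqrt V\le1-2(1-a)(1-\mathbb E\sqrt V).$$

Together with (7), this proves (4), which implies the first claim. ∎

### A.4 Proof of Lemma 4.4

Let $J$ be the double sum in the statement, and let $\bar\rho=\sum_i\pi_i\rho^i$. Convexity of $H^2$ gives

$$\sum_j\pi_jH^2(\bar\rho P_{x_j},\rho P_{x_j})\le J.$$

By the triangle inequality for $H$, the double sum in (1) is therefore at most $4J$. The reward is part of the observation and lies in $[0,1]$, so also

$$\sum_j\pi_j|\bar\rho(h_{x_j})-\rho(h_{x_j})|\le\sum_j\pi_jH(\bar\rho P_{x_j},\rho P_{x_j})\le\sqrt J.$$

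Adding this to (1) gives the bound $(2\sqrt\Gamma+1)\sqrt J+\epsilon$. The claim follows because $\Gamma\ge1$. ∎

### A.5 Proof of Lemma 4.5

Condition on $\mathcal F_t$ throughout. Using $v_t(\mathbf x)$ in the definition of $\Phi_{t+1}(\mathbf x)$ gives

$$\bar\Phi_t-\mathbb E\bar\Phi_{t+1}\ge2\sum_{\mathbf x}\mathcal D(\mathbf x)\sum_k\int_{v_t(\mathbf x)}^\infty\big(F_{t,x_k}(u)-\mathbb EF_{t+1,x_k}(u)\big)du.\tag{8}$$

The integrands are nonnegative by Lemma 4.3. We may therefore assume $\bar\omega:=\bar\omega_t>\epsilon'$.

*Step 1: reduction to Hellinger distances.* Index the pairs $(\mathbf x,k)$ by $i$. Write $x_i,v_i,p_i,\ell_i$ for the associated quantities, and $\mathcal D_i=\mathcal D(\mathbf x)$. Set $\pi_i=\mathcal D_ip_i$, and keep only indices with $\pi_i>0$. Then $\sum_i\pi_i\le1/2$ and $\sum_i\pi_i\ell_i=\bar\omega$. By Lemma 4.2, the law of the pulled context dominates $\frac12\sum_j\pi_j\delta_{x_j}$.

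For $\tau\in[0,1]$, let $u_i=v_i+\tau\ell_i/\alpha$. The right side of (8) is at least $\int_0^1I(\tau)d\tau$, where

$$I(\tau)=\frac2\alpha\sum_i\mathcal D_i\ell_i\big(F_{t,x_i}(u_i)-\mathbb EF_{t+1,x_i}(u_i)\big).$$

Fix $\tau$. Since $(1+1/\alpha)^{3\alpha/2}\le5$, Lemma 4.1(c) gives $p_i/5\le F_{t,x_i}(u_i)\le1/2$. Let $\rho^i$ be the distribution from Lemma 4.3 for $(x_i,u_i)$, and put $H_{ij}^2=H^2(\rho^iP_{x_j},\rho_tP_{x_j})$. By (4),

$$I(\tau)\ge\frac1{1290\,\beta}\sum_{i,j}\pi_i\pi_j\ell_iH_{ij}^2.\tag{9}$$

*Step 2: choice of a scale.* Let $m(z)=\sum_{i:\ell_i\ge z}\pi_i$. We have $\int_0^\infty m(z)dz=\bar\omega$ and $m(z)\le1/2$. Hence

$$\int_{\bar\omega}^\infty m(z)dz\ge\frac{\bar\omega}2=\int_{\bar\omega}^\infty\frac1{16}\Big(\frac{\bar\omega}z\Big)^{9/8}dz.$$

So there is a $z\ge\bar\omega$ with

$$m:=m(z)\ge\tfrac1{16}(\bar\omega/z)^{9/8}.\tag{10}$$

From $\{i:\ell_i\ge z\}$, remove the indices with $p_i<m/(2K)$. Their total weight is at most $m/2$. Split the rest by the sign of $\rho^i(h_{x_i})-\mu_{t,x_i}$, and let $\mathcal B$ be the heavier part. Its weight $m_{\mathcal B}$ is at least $m/4$. For $i\in\mathcal B$, (3) and $\alpha\ge3$ give

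$$|\rho^i(h_{x_i})-\mu_{t,x_i}|\ge\frac z4\Big(\frac m{10K}\Big)^{1/\alpha}\ge\Delta:=\frac{zm^{1/3}}{9K^{1/\alpha}}.$$

By (10) and $z\ge\bar\omega$, we have $zm^{1/3}\ge\bar\omega/3$. Since $\bar\omega>\epsilon'$, it follows that $\Delta\ge2\epsilon$.

*Step 3: use of the information ratio.* Apply Lemma 4.4 to the indices in $\mathcal B$, with weights $\pi_i/m_{\mathcal B}$ and reference $\rho_t$. This gives

$$\sum_{i,j\in\mathcal B}\pi_i\pi_jH_{ij}^2\ge\frac{m_{\mathcal B}^2\Delta^2}{36\Gamma}.$$

Using $\ell_i\ge z$ on $\mathcal B$, and then (10),

$$\sum_{i,j}\pi_i\pi_j\ell_iH_{ij}^2\ge\frac{z^3m^{8/3}}{46656\,\Gamma K^{2/\alpha}}\ge\frac{16^{-8/3}\,\bar\omega^3}{46656\,\Gamma K^{2/\alpha}}.$$

This bound holds for every $\tau$. Substituting it into (9) and integrating over $\tau$ proves the lemma. ∎

## B Proof of the Auxiliary Lemma in Appendix A

*Proof of Lemma A.1.* Taking $\delta=0$ gives $V\le L$. Young's inequality gives $|b|\le L+1/q+1/w\le1+L$. Put $\gamma=(1+L)/2-\sqrt V$, so that

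$$\gamma=\tfrac12(1-\sqrt L)^2+(\sqrt L-\sqrt V),\tag{11}$$

with both terms nonnegative. We claim that

$$b^2/(1+L)\le512\,\gamma.\tag{12}$$

If $L\notin[1/4,4]$, then $(1-\sqrt L)^2\ge(1+L)/5$, and (12) follows from $|b|\le1+L$.

Suppose now that $L\in[1/4,4]$. Let $\eta=\xi/w-1$ and $D=-\mathbb E[\xi^{q-1}\eta]$, so that $b=D+(L-1)/w$. Since $L^{1/q}\ge2^{-1/2}$,

$$\|\eta\|_q\le1+L^{1/q}/2\le2L^{1/q}.$$

Hölder's inequality then gives $|D|\le2L$.

For $|\delta|\le1/(2q)$, let $\zeta=\xi+\delta\eta$ and $\psi(\delta)=\|\zeta\|_q^2$. On this range $\|\zeta\|_q>0$, and

$$\psi''(\delta)=2(q-1)\|\zeta\|_q^{2-q}\,\mathbb E[\zeta^{q-2}\eta^2]-2(q-2)\|\zeta\|_q^{2-2q}\big(\mathbb E[\zeta^{q-1}\eta]\big)^2.$$

By Hölder's inequality, $\psi''(\delta)\le2(q-1)\|\eta\|_q^2$. Also $\psi'(0)=-2L^{2/q}D/L$. Hence

$$\psi(\delta)\le L^{2/q}\big(1-2\delta D/L+4q\delta^2\big).$$

Take $\delta=D/(4qL)$, which lies in the allowed range, and raise both sides to the power $q/4$:

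$$\sqrt V\le\sqrt L\,\exp\Big(-\frac{D^2}{16L^2}\Big)\le\sqrt L-\frac{D^2}{32L^{3/2}}\le\sqrt L-\frac{D^2}{256}.$$

The second step uses $e^{-y}\le1-y/2$ on $[0,1]$. Since $(1+\sqrt L)^2\le9$, (11) now gives

$$\gamma\ge\frac{(1-L)^2}{18}+\frac{D^2}{256}.$$

On the other hand, $b^2\le2D^2+(1-L)^2/2$. This proves (12).

Finally, let $\bar L=(1+L)/2$, which lies between $1$ and $L$. We have $(\sqrt f-\sqrt{\bar L})^2\le(f-\bar L)^2/\bar L=b^2/(2(1+L))$. Therefore

$$(\sqrt f-1)^2\le2(\sqrt f-\sqrt{\bar L})^2+2(\sqrt{\bar L}-1)^2\le\frac{b^2}{1+L}+2(\sqrt L-1)^2\le516\,\gamma.\qquad∎$$

## C Proof of the Results in Section 5

In this appendix and the next, for a family as in Definition 3.1, we write $\Delta_i=\rho^i(h_{x_i})-\bar\rho(h_{x_i})$. We denote the double sum in (1) by $J$.

### C.1 Proof of Proposition 5.1

Take $2T$ groups, each consisting of $n=\lceil2T\log(4T)\rceil$ identical arms. Let $\theta$ be uniform on $[2T]$. An arm in group $g$ has the deterministic reward

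$$\tfrac12\mathbf 1\{\theta=g\}+\tfrac14\big(1-g/(2T)\big).$$

Pulling it reveals the rewards of groups $1,\dots,g$.

*Information ratio.* Let $n_i$ be the total weight of indices whose group is at least that of $x_i$. Each of these reveals the reward of $x_i$, so $J\ge\sum_i\pi_in_i\Delta_i^2$. Ordering the indices by decreasing group shows that

$$\sum_i\frac{\pi_i}{n_i+1/T}\le\int_0^1\frac{dy}{y+1/T}=\log(1+T)=\Gamma.$$

By Cauchy–Schwarz, $\sum_i\pi_i|\Delta_i|\le\sqrt{\Gamma(J+1/T)}\le\sqrt{\Gamma J}+\sqrt{\Gamma/T}$.

*Regret.* Let $b$ be the largest group pulled so far, with $b=0$ initially. As long as $\theta>b$, the posterior is uniform on $\{b+1,\dots,2T\}$. The marginals of these groups are translates of one another, and that of group $b+1$ lies farthest to the right. An index rule therefore pulls a group no larger than $b+1$.

Under independent marginal sampling, some arm of group $b+1$ draws its high value with probability at least

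$$1-\Big(1-\frac1{2T}\Big)^n\ge1-\frac1{4T}.$$

That value exceeds every possible draw from the other groups.

So for both rules, with probability at least $\frac12\cdot\frac34$, we have $\theta>T$ and only groups in $[T]$ are pulled. Every round then has regret at least $1/4$. Hence $R_T\ge3T/32\ge T/11$. ∎

### C.2 Proof of Theorem 5.2

*Two laws with equal moments.* Let $s=1/(4\sqrt T)$ and $n=(119T)^{q/2}$. Take the nodes $z_j=\frac12-s+2sj/q$ for $j=0,\dots,q$, and the Lagrange weights

$$\lambda_j=\prod_{i\ne j}\frac{1-z_i}{z_j-z_i}.$$

Every polynomial $f$ of degree at most $q$ satisfies $\sum_j\lambda_jf(z_j)=f(1)$. Moreover,

$$\sum_j|\lambda_j|\le\Big(\frac q{2s}\Big)^q\sum_j\frac1{j!(q-j)!}=\frac{(q/s)^q}{q!}\le(e/s)^q\le n.$$

Let $N=\sum_j(\lambda_j)_+=1+\sum_j(-\lambda_j)_+$, and define

$$\nu_0=\frac1N\sum_j(\lambda_j)_+\delta_{z_j},\qquad\nu_1=\frac1N\Big(\delta_1+\sum_j(-\lambda_j)_+\delta_{z_j}\Big).$$

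These probability laws have the same first $q$ moments, and $\nu_1(\{1\})\ge1/n$.

*The problems.* For $S\subset[K]$ with $|S|=n$, let the means $\theta_k$ be independent, with law $\nu_1$ for $k\in S$ and $\nu_0$ otherwise. Let $\Theta$ be the support of this prior. Pulling arm $k$ returns a Bernoulli$(\theta_k)$ reward. If $k\in S$, the pull also reveals the whole vector $\theta$. If $k\notin S$, it reveals $\theta$ when an independent coin with success probability $1/(8T)$ succeeds.

*Information ratio.* Let $H_i=H(\rho^i,\bar\rho)$ and $\pi_S=\sum_{j:x_j\in S}\pi_j$. Keeping only the part of the observation that may reveal $\theta$ gives

$$J\ge\max\Big\{\frac1{8T},\pi_S\Big\}\sum_i\pi_iH_i^2.$$

We have $|\Delta_i|\le2sH_i$ when $x_i\notin S$, and $|\Delta_i|\le H_i$ always. By Cauchy–Schwarz,

$$\sum_i\pi_i|\Delta_i|\le(2s+\sqrt{\pi_S})\Big(\sum_i\pi_iH_i^2\Big)^{1/2}\le(\sqrt2+1)\sqrt J\le\sqrt{6J}.$$

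*Regret.* Consider a reference run of the policy in which all means are drawn from $\nu_0$, the moments are computed from the prior $\nu_0^{\otimes K}$, and $\theta$ is never revealed. Draw $S$ uniformly and independently of this run. Couple the real run to it by using the same internal randomness, the same reward noise, and the same means outside $S$.

The reference run pulls an arm of $S$ with probability at most $Tn/K\le1/8$. One of the $T$ coins succeeds with probability at most $1/8$. If neither happens, the two runs coincide by induction. Indeed, both posteriors remain product measures, they agree outside $S$, and on $S$ their factors have equal moments up to order $q$. The policy therefore receives the same inputs in both runs.

Finally, some arm of $S$ has mean $1$ with probability at least $1-1/e$, while every arm outside $S$ has mean at most $3/4$. The regret averaged over $S$ is thus at least

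$$\Big(1-\frac1e-\frac14\Big)\frac T4\ge\frac T{11}.$$

Some fixed $S$ attains this bound. ∎

## D Upper Bounds on the Information Ratio

These calculations follow Russo and Van Roy (2016) and Mannor and Shamir (2011). Together with Theorem 3.3, they prove Corollary 3.4.

*Kernel and linear rewards.* Let $\vartheta_i$ be the difference between the means of $\theta$ under $\rho^i$ and $\bar\rho$, and let $\Sigma=\sum_j\pi_j\varphi(x_j)\otimes\varphi(x_j)$. Since rewards lie in $[0,1]$,

$$|\langle\vartheta_i,\varphi(x_j)\rangle|\le H(\rho^iP_{x_j},\bar\rho P_{x_j}).$$

Hence $\sum_i\pi_i\langle\vartheta_i,\Sigma\vartheta_i\rangle\le J$. Also $\|\vartheta_i\|\le2B$. For $\lambda>0$, Cauchy–Schwarz in the norm induced by $\Sigma+\lambda I$ gives

$$\sum_i\pi_i|\Delta_i|\le\sqrt{\operatorname{tr}\big[\Sigma(\Sigma+\lambda I)^{-1}\big]\,(J+4\lambda B^2)}.$$

The choice $\lambda=1/(B^2T)$ gives information ratio $\big(1+\tilde d,\,2\sqrt{\tilde d/T}\big)$, which proves part (b).

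In $\mathbb R^d$, replace $\theta$ by its projection onto the span of the features. This projection is bounded because all mean rewards are bounded. The trace is at most $d$, so letting $\lambda\to0$ gives information ratio $(d,0)$. This proves part (a).

*Feedback graphs.* Let $\pi(x)$ be the total weight of indices with context $x$, and let $\mathcal N(x)$ be the closed neighborhood of $x$. Then $J\ge\sum_i\pi_i\,\pi(\mathcal N(x_i))\Delta_i^2$. By Cauchy–Schwarz,

$$\Big(\sum_i\pi_i|\Delta_i|\Big)^2\le J\sum_{x:\pi(x)>0}\frac{\pi(x)}{\pi(\mathcal N(x))}.$$

Give each vertex with $\pi(x)>0$ an independent exponential clock of rate $\pi(x)$. The last sum is the expected number of vertices that ring first in their own neighborhood. These vertices form an independent set, so the sum is at most $n$. The information ratio is therefore $(n,0)$, which proves part (c). ∎
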